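# The Price of Linearization in the Decentralized Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many iterations can be lost when the decentralized alternating direction method of multipliers (DADMM) is replaced by its linearized version (DLM) on the same problem. The network is fixed, connected and undirected, and the local costs are smooth and strongly convex with condition number $\kappa$. Suppose that DADMM halves its primal-dual error, in the usual energy norm, within $T$ iterations from every initialization. We prove that suitably tuned DLM halves its own error within $O(T+\kappa+(\kappa T)^{2/3})$ iterations. This order is exact. For all $T$ and $\kappa$ there is a least squares problem on which no constant parameters shared by the agents do better. In particular, optimally tuned DLM can be slower than both DADMM and centralized gradient descent by a factor of order $\kappa^{1/3}$. Restarted anchoring removes the mixed term and gives $O(T+\kappa)$ iterations, with no extra gradients or messages per iteration.**

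***Index Terms*— multiagent network, decentralized optimization, linearized alternating direction method of multipliers, lower bounds**

## I. Introduction

Let $n$ agents be joined by a network, let agent $i$ hold a private cost $f_i:\mathbb R^p\to\mathbb R$, and let their common task be

$$\min_{\tilde x}\ \sum_{i=1}^n f_i(\tilde x). \tag{1}$$

In the decentralized alternating direction method of multipliers (DADMM), each agent solves a local optimization problem between exchanges with its neighbors [2], [3]. The decentralized linearized ADMM (DLM) of Ling, Shi, Wu and Ribeiro [1] replaces that subproblem by a gradient step; see also [4]. In the experiments of [1], this costs only about 20% to 30% more iterations, and the best DLM penalty is somewhat larger than the best DADMM penalty. We ask how much of this is true in general. If DADMM happens to be fast on a particular problem, how slow can DLM be on that problem?

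Existing analyses are of two kinds. The first bounds the rate of one algorithm through curvature constants and graph eigenvalues. Such bounds are known for DADMM [3], [5], [6], for DLM [1], [7], and for the related method EXTRA [8]. The closest works to ours are [9], which compares the guaranteed contraction constants of DLM and DADMM, and [10], which gives worst case upper and lower bounds for centralized ADMM and linearized ADMM. Bounds over a problem class do not answer our question, because DADMM may be far faster than its guarantee. The second kind computes exact asymptotic rates of distributed ADMM from an iteration matrix [11], [12], without relating them to DLM. To our knowledge, no sharp comparison of the two actual convergence times has been given.

This paper gives one. Let the local costs be smooth and strongly convex with condition number $\kappa$, and let DADMM halve its error within $T$ iterations from every initialization. Since DLM takes gradient steps, one might expect it to need order $T+\kappa$ iterations. The correct worst case order is instead

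$$\Psi(T,\kappa):=T+\kappa+(\kappa T)^{2/3}. \tag{2}$$

The last term dominates when $\sqrt\kappa<T<\kappa^2$. For $T\ge\kappa^2$, linearization costs at most a constant factor. For smaller $T$, the order (2) is attained by multiplying the DADMM penalty by $(\kappa^2/T)^{1/3}$. The upper bound involves no graph parameter and does not require quadratic costs. The lower bound covers all constant DLM parameters shared by the agents, including the negative proximal coefficients allowed in [1].

The comparison argument adapts an idea of Haraux [13], who controls a damped wave equation by comparing it with a second evolution started from the same state. The monotonicity of successive differences is familiar from [14]. Our remedy for the mixed term is Halpern's iteration [15], [16] with restarts, which is known to converge linearly under an error bound [17], [18]. What is new there is that the error bound constant of DLM is $O(T+\kappa)$.

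We first define the algorithms and their convergence times (Section II). We then prove the upper bound (Theorem 1 in Section III-B) and analyze the anchored method (Theorem 2 in Section III-C). Explicit least squares problems show that (2) cannot be improved (Theorem 3 in Section IV). We close with open questions (Section V).

**Notation.** For $M\succeq0$ we write $\|v\|_M^2:=v^{\mathsf H}Mv$, and $M^\dagger$ is the pseudoinverse. The all-ones vector is $\mathbf 1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only absolute positive constants.

## II. Algorithms and Convergence Times

The network is a connected undirected simple graph with $n\ge2$ agents. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Let $D$ be the degree matrix, $L_o$ the Laplacian, and $L_u:=2D-L_o$ the signless Laplacian, each extended by a Kronecker product with $I_p$. For $x=[x_1;\dots;x_n]$ put $f(x):=\sum_if_i(x_i)$. The following holds throughout.

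**Assumption 1** Each $f_i$ is $m_f$-strongly convex and has an $M_f$-Lipschitz gradient, with $0<m_f\le M_f$. We write $\kappa:=M_f/m_f$.

### A. DADMM and DLM

We use the node-based forms of [1], [3]. With penalty $c>0$, the primal step of DADMM is

$$\nabla f(x(k+1))+2cDx(k+1)=cL_ux(k)-\phi(k). \tag{3}$$

With an additional parameter $\rho$, the primal step of DLM is

$$(2cD+\rho I)x(k+1)=(cL_u+\rho I)x(k)-\nabla f(x(k))-\phi(k). \tag{4}$$

Both are followed by

$$\phi(k+1)=\phi(k)+cL_ox(k+1). \tag{5}$$

We call $(c,\rho)$ *admissible* if $c>0$ and $2cD+\rho I$ is invertible. An *initialization* is any pair $(x(0),\phi(0))$ with $\sum_i\phi_i(0)=0$, a condition that (5) preserves. The common fixed point consists of $x^*$, which stacks $n$ copies of the solution of (1), and $\phi^*:=-\nabla f(x^*)$.

### B. Halving Times

In these variables the energy function of [1] is

$$V_{c,\rho}:=\frac12\|x-x^*\|^2_{cL_u+\rho I}+\frac1{2c}\|\phi-\phi^*\|^2_{L_o^\dagger}. \tag{6}$$

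The case $\rho=0$ is the energy used for DADMM in [3]. By the *error* we mean the square root of the energy.

**Definition 1** The halving time $T_{\rm E}(c)$ of the exact method, DADMM, is the least integer $k\ge1$ such that $V_{c,0}(k)\le V_{c,0}(0)/4$ for every initialization. When $cL_u+\rho I\succ0$, the halving time $T_{\rm L}(c,\rho)$ of DLM is defined in the same way with $V_{c,\rho}$.

These numbers belong to the given costs and network. A method with halving time $T$ reduces its error by a factor $\epsilon$ in $T\lceil\log_2(1/\epsilon)\rceil$ iterations. The linear convergence theorem of [3] shows that $T_{\rm E}(c)$ is finite.

## III. Convergence Analysis

This section compares DADMM at penalty $c$ with DLM at parameters $(\lambda c,M_f)$, where $\lambda\ge1$. Section III-A gives two one-step estimates. Section III-B applies them to DLM, and Section III-C to its anchored version.

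### A. Preliminaries

Describe the state of either algorithm by $w=(y,u)$, where $y:=x-x^*$ and $u$ is $\phi-\phi^*$ divided by *that algorithm's own penalty*. Let $S_{\rm E}$ and $S_{\rm L}$ denote one step of DADMM and of DLM in these variables. Define

$$\|w\|_{\rm E}^2:=\frac{\lambda c}2\Big(\|y\|^2_{L_u}+\|u\|^2_{L_o^\dagger}\Big),\qquad \|w\|_{\rm L}^2:=\|w\|_{\rm E}^2+\frac{M_f}2\|y\|^2 .$$

Then $\|w\|_{\rm L}^2$ is the DLM energy and $\|w\|_{\rm E}^2$ is $\lambda$ times the DADMM energy. On bipartite graphs $\|\cdot\|_{\rm E}$ is only a seminorm, which is all that we need. Finally, set

$$F(y):=f(x^*+y)-f(x^*)-\nabla f(x^*)^Ty\ \ge\ \frac{m_f}2\|y\|^2 .$$

The first lemma collects descent inequalities of a standard type; compare [1, Lemma 3].

**Lemma 1** *Let $w=(y,u)$ and $w'=(y',u')$ be states. Write $S_{\rm L}w=(y^+,u^+)$, $d:=w-w'$ and $d^+:=S_{\rm L}w-S_{\rm L}w'$. Then*

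$$\|w\|_{\rm L}^2-\|S_{\rm L}w\|_{\rm L}^2\ge F(y^+)+\frac{m_f}2\|y\|^2, \tag{7}$$

$$\|d\|_{\rm L}^2-\|d^+\|_{\rm L}^2\ge\frac12\max\big\{m_f\|y-y'\|^2,\ \|d^+-d\|_{\rm L}^2\big\}. \tag{8}$$

*Proof:* See Appendix I. ∎

The second lemma limits how fast the two algorithms can drift apart. Its error terms involve the DLM step only.

**Lemma 2** *With the notation of Lemma 1,*

$$\|S_{\rm L}w-S_{\rm E}w'\|_{\rm E}^2\le\|w-w'\|_{\rm E}^2+(\lambda-1)F(y^+)+\frac{\kappa^2m_f}{2(\lambda+1)}\|y^+-y\|^2. \tag{9}$$

*Proof:* See Appendix I. ∎

Increasing $\lambda$ enlarges the first error term, which comes from the different penalties. It shrinks the second, which comes from linearization. Balancing the two produces the exponent $2/3$.

### B. Convergence Time of DLM

**Theorem 1** *Let Assumption 1 hold, let $c>0$, and let $T\ge T_{\rm E}(c)$ be an integer. For every $\lambda\ge1$,*

$$T_{\rm L}(\lambda c,M_f)\le82\Big(\lambda T+\kappa+\kappa\sqrt{T/\lambda}\Big). \tag{10}$$

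*Proof:* See Appendix II. ∎

If $T\le\kappa^2$, the choice $\lambda=(\kappa^2/T)^{1/3}$ makes the first and third terms equal to $(\kappa T)^{2/3}$. If $T\ge\kappa^2$, then $\kappa\sqrt T\le T$. This proves the following.

**Corollary 1** *Under the hypotheses of Theorem 1, the choice $\lambda=\max\{1,(\kappa^2/T)^{1/3}\}$ gives $T_{\rm L}(\lambda c,M_f)\le164\,\Psi(T,\kappa)$. The unchanged penalty gives $T_{\rm L}(c,M_f)\le164\,(T+\kappa\sqrt T)$.*

Thus every bound on the DADMM halving time, whatever structure of the data or network it uses, yields a bound for DLM.

### C. Anchored DLM

Algorithm 1 pulls each DLM iterate toward the first point of the current epoch. Each iteration uses one gradient and one broadcast, because agents can anchor their neighbors' variables themselves.

**Algorithm 1** One epoch of anchored DLM at agent $i$

1. Store $\phi_i^0:=\phi_i$ and $x_j^0:=x_j$ for $j\in\mathcal N_i\cup\{i\}$. For $k=0,\dots,J-1$, perform Steps 2–4.
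2. Compute and broadcast $\bar x_i:=x_i-(2cd_i+M_f)^{-1}\big[\nabla f_i(x_i)+c\sum_{j\in\mathcal N_i}(x_i-x_j)+\phi_i\big]$.
3. Compute $\bar\phi_i:=\phi_i+c\sum_{j\in\mathcal N_i}(\bar x_i-\bar x_j)$.
4. Set $\phi_i:=\frac{\phi_i^0+(k+1)\bar\phi_i}{k+2}$ and $x_j:=\frac{x_j^0+(k+1)\bar x_j}{k+2}$ for $j\in\mathcal N_i\cup\{i\}$.

**Theorem 2** *Under the hypotheses of Theorem 1, take $\lambda=1$. Every state satisfies*

$$\|w\|_{\rm L}\le3(T+\kappa)\,\|w-S_{\rm L}w\|_{\rm L}. \tag{11}$$

*Consequently, each epoch of Algorithm 1 with $J\ge12(T+\kappa)$ reduces $V_{c,M_f}$ by a factor of at least four.*

*Proof:* See Appendix III. ∎

## IV. Lower Bounds for Least Squares

This section shows that DLM without anchoring cannot avoid the mixed term. We use costs $f_i(\tilde x)=\frac12\|\tilde x-a_i\|^2_{H_i}$ with diagonal $H_i\succ0$. The errors then evolve linearly, and the $p$ coordinates decouple. Let $r(c,\rho)$ be the spectral radius of the DLM error recursion on the subspace $\sum_i\phi_i=0$. Define

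$$\tau(c,\rho):=\frac1{1-r(c,\rho)},$$

with $\tau:=\infty$ if $r\ge1$. Whenever $T_{\rm L}$ is defined and finite, $r^{T_{\rm L}}\le1/2$ and hence $\tau\le2T_{\rm L}$. A lower bound on $\tau$ therefore bounds the halving time, and it also limits the asymptotic rate in every norm. The usual choice $\phi(0)=0$ does not avoid it, since suitable $a_i$ and $x(0)$ produce any initial error.

### A. Preliminaries

In bounded dimension, the spectral radius of a nonexpansive map controls its halving time. Estimates of this kind are known; see [19] for a resolvent version.

**Lemma 3** *Let $Z$ be a linear map on a $q$-dimensional inner product space, with $\|Z\|\le1$ and spectral radius $r<1$. Then $\|Z^k\|\le1/2$ for all $k\ge9^q/(1-r^2)$.*

In the next two lemmas $p=1$ and $H=\operatorname{diag}(h_1,\dots,h_n)$. We call $h_i$ the curvature of agent $i$.

**Lemma 4** *Let $(c,\rho)$ be admissible with $r=r(c,\rho)<1$. Put $K:=2cD+\rho I-H/2$ and $Q:=K-\frac{3c}4L_o$. Then $Q\succ0$. Further, let $\mathcal W\subseteq\mathbb R^n$ be a subspace of dimension at most $9$ that is invariant under $D$, $H$ and $L_o$, and let $0\ne x\in\mathcal W$.*

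*(a) If $L_ox=\nu Kx$ for a scalar $\nu$, then $1-r\lesssim x^T(H+cL_o)x/x^TQx$.*

*(b) If $\mathcal W\perp\mathbf 1$, then $1-r\lesssim c\,x^TL_ox/x^THx$.*

**Lemma 5** *Suppose that $\min_\mu\|x-\mu\mathbf 1\|_H^2\le\Pi\|x\|_{L_o}^2$ for all real $x$. Let $z\neq0$ be an eigenvalue of the DADMM error recursion. Then $\sigma:=1-1/z$ is nonzero, and some $x\ne0$ satisfies*

$$(c\sigma^2L_u+\sigma H+cL_o)x=0. \tag{12}$$

*If $z$ is real, then*

$$\frac1z-1\ge\Big(\frac\Pi c+\frac{2c\operatorname{tr}D}{\operatorname{tr}H}\Big)^{-1}. \tag{13}$$

*If $z$ is not real, then*

$$|\sigma|^2=\frac{\|x\|_{L_o}^2}{\|x\|_{L_u}^2},\qquad \frac1{|z|^2}-1=\frac{\|x\|_H^2+c\|x\|_{L_o}^2}{c\|x\|_{L_u}^2}. \tag{14}$$

*Proof of Lemmas 3–5:* See Appendix IV. ∎

### B. A Network with Two Hubs

Fix $\kappa\ge4$, an integer $N\ge\kappa$, and $b\in[1,\kappa]$. Construct a problem with $p=1$ from the following agents.

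- There are two nonadjacent *hubs* of curvature $1$.
- Each hub has $32N^2$ *soft leaves* of curvature $1$ and one *stiff leaf* of curvature $\kappa$. A leaf is adjacent only to its hub.
- A clique $\mathcal A$ has $4N$ agents of curvature $1$. Two further cliques $\mathcal B$ and $\mathcal B'$ each have $N$ agents of curvature $b$. Every clique agent is also adjacent to both hubs.

There are no other edges.

**Proposition 1** *For this problem,*

$$T_{\rm E}(\sqrt b)\lesssim\frac N{\sqrt b}, \tag{15}$$

*while every admissible $(c,\rho)$ satisfies*

$$\frac1{\tau(c,\rho)}\lesssim\frac1N+\min\Big\{\frac c{\kappa^2},\frac b{cN}\Big\}. \tag{16}$$

*Proof:* See Appendix V. ∎

A mechanical analogy motivates the construction. Degrees act as masses, edges as springs, and curvatures as friction. The clique $\mathcal A$ is heavy and has little friction. Under DADMM it loses energy by moving the soft leaves. Under DLM, stability at the stiff leaves forces a mass of at least order $\kappa$ onto every soft leaf. The leaves then barely move, and $\mathcal A$ keeps oscillating. A large penalty moves them again, but it leaves $\mathcal B$ and $\mathcal B'$ oscillating against each other.

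### C. Sharpness

**Theorem 3** *(a) For all $\kappa\ge1$ and $T\ge1$ there is a least squares problem on a connected graph, with $p\le2$ and $I\preceq H_i\preceq\kappa I$, such that*

$$\min_{c>0}T_{\rm E}(c)\lesssim T\qquad\text{and}\qquad\tau(c,\rho)\gtrsim\Psi(T,\kappa)\ \text{ for all admissible }(c,\rho).$$

*(b) If $\kappa\ge4$ and $\kappa\le T\le\kappa^2$, there are a problem with $p=1$ and $1\le h_i\le\kappa$ and a penalty $c_0$ such that $T_{\rm E}(c_0)\lesssim T$, while $\tau(c,\rho)\gtrsim\kappa\sqrt T$ for all admissible $(c,\rho)$ with $c\le c_0$.*

*Proof:* See Appendix VI. ∎

For example, suppose that DADMM has halving time $O(\kappa)$, as centralized gradient descent does. DLM with the same penalty has worst case order $\kappa^{3/2}$, and optimally tuned DLM has worst case order $\kappa^{4/3}$. Anchored DLM needs $O(\kappa)$ iterations.

**Remark 1** Choosing $\rho_i$ from each agent's own curvature bounds does not remove the mixed term. By adding coordinates to the problem of Section IV-B, we can give every $H_i$ smallest eigenvalue $1$ and largest eigenvalue $\kappa$ while preserving (15) and (16); see Appendix V. A rule based on these two numbers then gives all agents the same $\rho$.

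**Remark 2** The constants in the lower bounds are not optimized. The networks that exhibit the mixed term are highly irregular and have order $(\kappa T)^{4/3}$ agents. Theorem 3 is therefore compatible with the small losses observed in [1].

## V. Conclusion

For smooth and strongly convex local costs, a DADMM halving time $T$ guarantees a DLM halving time of order at most $T+\kappa+(\kappa T)^{2/3}$. No better order is possible with constant parameters shared by the agents, while restarted anchoring achieves $O(T+\kappa)$. Both tuning rules use upper bounds on $T$ and $\kappa$. We have not determined what freely tuned agent-dependent or time-varying parameters can achieve, or what replaces (2) when only the sum of the costs is strongly convex.

## Appendix I: Proof of Lemmas 1 and 2

Using $2D=L_u+L_o$ in (3)–(5), a step $w\mapsto w^+$ of either algorithm satisfies

$$\lambda c\,[L_u(y^+-y)+u^+]+g=0,\qquad u^+=u+L_oy^+. \tag{17}$$

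Here $g=\lambda\nabla F(y^+)$ for $S_{\rm E}$, and $g=\nabla F(y)+M_f(y^+-y)$ for $S_{\rm L}$. Since $u^+$ lies in the range of $L_o$, we have $(u^+)^TL_o^\dagger(u^+-u)=(u^+)^Ty^+$. Multiplying the first equation by $y^+$ therefore gives

$$\|w\|_{\rm E}^2-\|w^+\|_{\rm E}^2=\|w^+-w\|_{\rm E}^2+g^Ty^+. \tag{18}$$

In particular, the DADMM energy is nonincreasing. As (17) is linear in $(w,w^+,g)$, identity (18) also holds for the difference of two steps, even if they belong to different algorithms.

*Lemma 1.* Let $\delta$ and $\delta^+$ be the primal parts of $d$ and $d^+$, and let $\gamma:=\nabla F(y)-\nabla F(y')$. Identity (18) becomes

$$\|d\|_{\rm L}^2-\|d^+\|_{\rm L}^2=\|d^+-d\|_{\rm L}^2+\gamma^T\delta+\gamma^T(\delta^+-\delta). \tag{19}$$

The first term on the right is at least $\frac{M_f}2\|\delta^+-\delta\|^2$. For $w'=0$, strong convexity and smoothness give

$$\gamma^Ty\ge F(y)+\tfrac{m_f}2\|y\|^2,\qquad\gamma^T(y^+-y)\ge F(y^+)-F(y)-\tfrac{M_f}2\|y^+-y\|^2,$$

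which proves (7).

For general $w'$ we have $\gamma^T\delta\ge m_f\|\delta\|^2$ and the cocoercivity inequality $\gamma^T\delta\ge\|\gamma\|^2/M_f$ [20, Theorem 2.1.5]. For $\theta>0$, Young's inequality then yields

$$\gamma^T(\delta^+-\delta)\ge-\theta\,\gamma^T\delta-\frac{M_f}{4\theta}\|\delta^+-\delta\|^2 .$$

Substituting this in (19) with $\theta=1/2$ and with $\theta=1$ gives the two bounds in (8).

*Lemma 2.* Let $\hat y$ be the primal part of $S_{\rm E}w'$. Put $\eta:=y^+-\hat y$ and $e:=M_f(y^+-y)-[\nabla F(y^+)-\nabla F(y)]$. Expanding $\|e\|^2$ and using cocoercivity shows that $\|e\|\le M_f\|y^+-y\|$. By (18) and strong convexity,

$$\begin{aligned}
\|S_{\rm L}w-S_{\rm E}w'\|_{\rm E}^2-\|w-w'\|_{\rm E}^2
&\le-\eta^T[\nabla F(y^+)-\nabla F(\hat y)]+(\lambda-1)\eta^T\nabla F(\hat y)-\eta^Te\\
&\le(\lambda-1)[F(y^+)-F(\hat y)]-\frac{(\lambda+1)m_f}2\|\eta\|^2+\|\eta\|\|e\|.
\end{aligned}$$

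Use $F(\hat y)\ge0$ and maximize over $\|\eta\|$ to obtain (9). ∎

## Appendix II: Proof of Theorem 1

Let $w(k)$ be a DLM trajectory. Put $V_0:=\|w(0)\|_{\rm L}^2$ and $\Delta(k):=w(k+1)-w(k)$. Let $R:=\lambda T+\kappa+\kappa\sqrt{T/\lambda}$ and $J:=\lceil40R\rceil$. Summing (7), and summing (8) with $w'=0$, gives

$$\sum_{k\ge1}F(y(k))\le V_0,\qquad\sum_{k\ge0}\|\Delta(k)\|_{\rm L}^2\le2V_0. \tag{20}$$

Applying (8) to consecutive iterates gives

$$\|\Delta(k)\|_{\rm L}^2-\|\Delta(k+1)\|_{\rm L}^2\ge\frac{m_f}2\|y(k+1)-y(k)\|^2 .$$

Thus $\|\Delta(k)\|_{\rm L}$ is nonincreasing, so $\|\Delta(J)\|_{\rm L}^2\le2V_0/J$ and

$$\sum_{k\ge J}m_f\|y(k+1)-y(k)\|^2\le\frac{4V_0}J. \tag{21}$$

For each $t\in\{J,\dots,2J-1\}$, run DADMM for $2T$ steps from $w(t)$ and define

$$\epsilon_t:=\|w(t+2T)-S_{\rm E}^{2T}w(t)\|_{\rm E}^2+\frac{M_f}2\|y(t+2T)\|^2 .$$

Lemma 2 and the inequality $\frac{M_f}2\|y\|^2\le\kappa F(y)$ imply

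$$\epsilon_t\le\kappa F(y(t+2T))+\sum_{k=t}^{t+2T-1}\Big[\lambda F(y(k+1))+\frac{\kappa^2m_f}{2\lambda}\|y(k+1)-y(k)\|^2\Big].$$

Each index $k$ occurs in at most $2T$ of these sums. By (20) and (21),

$$\frac1J\sum_{t=J}^{2J-1}\epsilon_t\le\Big(\frac{\kappa+2\lambda T}J+\frac{4T\kappa^2}{\lambda J^2}\Big)V_0\le\Big(\frac1{20}+\frac1{400}\Big)V_0\le\frac{V_0}{16}.$$

Choose $t$ with $\epsilon_t\le V_0/16$. Two DADMM halvings give $\|S_{\rm E}^{2T}w(t)\|_{\rm E}\le\|w(t)\|_{\rm E}/4\le\sqrt{V_0}/4$. By the triangle inequality,

$$\|w(t+2T)\|_{\rm L}\le\|S_{\rm E}^{2T}w(t)\|_{\rm E}+\sqrt{\epsilon_t}\le\sqrt{V_0}/2 .$$

The DLM energy is nonincreasing, so every trajectory has halved its error by time $2J-1+2T\le82R$. ∎

## Appendix III: Proof of Theorem 2

Put $\epsilon:=\|w-S_{\rm L}w\|_{\rm L}$ and $\alpha_j:=\|w-S_{\rm E}^jw\|_{\rm E}$. For $\lambda=1$, the error terms in (9) total at most $\kappa\epsilon^2/2$. Taking $w'=S_{\rm E}^jw$ gives

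$$\alpha_{j+1}\le\epsilon+\sqrt{\alpha_j^2+\kappa\epsilon^2/2}.$$

Since $\alpha_0=0$, induction yields $\alpha_j\le(j+\sqrt{j\kappa/2})\epsilon$. Also $\|w\|_{\rm E}\le\alpha_T+\|w\|_{\rm E}/2$, so

$$\|w\|_{\rm E}\le(2T+\sqrt{2\kappa T})\epsilon\le(3T+\kappa/2)\epsilon .$$

By (7),

$$\frac{M_f}2\|y\|^2\le\kappa\big(\|w\|_{\rm L}^2-\|S_{\rm L}w\|_{\rm L}^2\big)\le2\kappa\epsilon\|w\|_{\rm L}.$$

Hence $\|w\|_{\rm L}^2\le(3T+\kappa/2)^2\epsilon^2+2\kappa\epsilon\|w\|_{\rm L}$. Solving this inequality gives $\|w\|_{\rm L}\le(3T+5\kappa/2)\epsilon$, which implies (11).

We now use [16, Theorem 2.1]. It states that if $S$ is a nonexpansive map of a Hilbert space with a fixed point $w^*$, then the iterates $w_{k+1}=[w_0+(k+1)Sw_k]/(k+2)$ satisfy

$$\|w_k-Sw_k\|\le\frac{2\|w_0-w^*\|}{k+1}.$$

An epoch of Algorithm 1 is this iteration for $S_{\rm L}$, which fixes $0$ and is nonexpansive by (8). With (11) we obtain $\|w_J\|_{\rm L}\le6(T+\kappa)\|w_0\|_{\rm L}/(J+1)\le\|w_0\|_{\rm L}/2$. ∎

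## Appendix IV: Proof of Lemmas 3–5

*Lemma 3.* Complexify, and choose an orthonormal basis in which $Z$ is upper triangular. Let $\epsilon_i:=1-|Z_{ii}|^2\ge1-r^2$. Each $2\times2$ principal submatrix $B$ has norm at most one, so $\det(I-B^{\mathsf H}B)\ge0$. This says that $|Z_{ij}|^2\le\epsilon_i\epsilon_j$ for $i<j$.

For a unit vector $v$, put $\beta_i^2:=\epsilon_i\sum_{k\ge0}|(Z^kv)_i|^2$. Solve the recursion for coordinate $i$, and apply Young's convolution inequality with $\sum_k|Z_{ii}|^k\le2/\epsilon_i$. The result is $\beta_i\le1+2\sum_{j>i}\beta_j$, whence $\beta_i\le3^{q-i}$. Since $\|Z^kv\|$ is nonincreasing,

$$(k+1)\|Z^kv\|^2\le\sum_i\frac{\beta_i^2}{\epsilon_i}\le\frac{9^q}{8(1-r^2)},$$

which proves the lemma.

*Lemma 4.* Put $\tilde D:=2cD+\rho I$, $C:=H+cL_o$ and

$$P(z):=(z-1)^2\tilde D+(z-1)C+zcL_o .$$

If $z\ne1$ and $P(z)v=0$ with $v\ne0$, then $(v,\,czL_ov/(z-1))$ is a DLM eigenvector with eigenvalue $z$. Since $r<1$, the matrix $P(z)$ is nonsingular for real $z>1$ and for real $z\le-1$. It is positive definite for $z$ slightly above $1$, hence for all $z>1$. Letting $z\to\infty$ shows that the invertible matrix $\tilde D$ is positive definite. Then $P(z)\succ0$ for very negative $z$, hence for all $z\le-1$. In particular, $4Q=P(-1)\succ0$.

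For $z=(2+s)/(2-s)$, direct calculation gives

$$\frac{(2-s)^2}4P(z)=s^2Q+sC+cL_o. \tag{22}$$

Call $s$ a *root* if the right side is singular. All roots have $\operatorname{Re}s\le0$, because $Q,C\succ0$ and $L_o\succeq0$. Since $|z|^2=1+8\operatorname{Re}s/|2-s|^2$, every nonzero root satisfies

$$1-r\le1-|z|^2\le2|\operatorname{Re}s|. \tag{23}$$

For (a), complexify $\mathcal W\times(\mathcal W\cap\mathbf 1^\perp)$ and give it the squared norm $\|v\|_Q^2+c^{-1}\|\psi\|^2_{L_o^\dagger}$. Let $G:=G_0-G_1$, where

$$G_0(v,\psi):=(-Q^{-1}\psi,\,cL_ov),\qquad G_1(v,\psi):=(Q^{-1}Cv,\,0).$$

The map $G_0$ is skew-adjoint and $G_1$ is positive semidefinite, so $\|e^{tG}\|\le1$ for $t\ge0$. Every eigenvalue of $G$ is a root. None is zero, since $G(v,\psi)=0$ forces $v$ to be constant with $\mathbf 1^THv=0$, and then $(v,\psi)=0$. By (23), $e^{2G/(1-r)}$ has spectral radius at most $1/e$. Lemma 3 gives a time $t_0\lesssim1/(1-r)$ with $\|e^{t_0G}\|\le1/2$.

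The hypothesis implies $cL_ox=\omega^2Qx$ for some $\omega\ge0$. Thus $\xi:=(x,-\mathrm i\omega Qx)$ lies in our space and $G_0\xi=\mathrm i\omega\xi$. The difference $\zeta(t):=e^{tG}\xi-e^{\mathrm i\omega t}\xi$ satisfies $\zeta(0)=0$ and

$$\frac d{dt}\|\zeta\|^2=-2\langle\zeta,G_1\zeta\rangle-2\operatorname{Re}\langle\zeta,e^{\mathrm i\omega t}G_1\xi\rangle\le\frac12\langle\xi,G_1\xi\rangle=\frac12x^TCx .$$

On the other hand, $\|\zeta(t_0)\|^2\ge\|\xi\|^2/4\ge x^TQx/4$. Hence $1/t_0\le2x^TCx/x^TQx$, which proves (a).

For (b), restrict all matrices to $\mathcal W$, where $L_o\succ0$. The determinant of the right side of (22) has at most $18$ zeros $s_j$, all nonzero. Its logarithmic derivative at $0$ is

$$-\sum_j\frac1{s_j}=\operatorname{tr}\big[(cL_o)^{-1}C\big]\ge\frac{x^THx}{c\,x^TL_ox}.$$

Some root therefore has modulus at most $18c\,x^TL_ox/x^THx$, and (23) applies.

*Lemma 5.* An eigenvector $(x,\psi)$ satisfies $c\sigma L_ux+Hx+\psi=0$ and $\sigma\psi=cL_ox$. These equations give $x\ne0$ and (12). If $\sigma=0$, then $x$ is constant and $\mathbf 1^THx=0$, which is impossible. Multiplying (12) by $\mathbf 1^T/\sigma$ gives

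$$\mathbf 1^T(c\sigma L_u+H)x=\sum_i(2c\sigma d_i+h_i)x_i=0. \tag{24}$$

Multiplying it by $x^{\mathsf H}$ gives

$$c\|x\|_{L_u}^2\sigma^2+\|x\|_H^2\sigma+c\|x\|_{L_o}^2=0. \tag{25}$$

If $\sigma$ is not real, the solutions of this quadratic equation are $\sigma$ and $\bar\sigma$. Then (14) follows from $|z|^{-2}=1-2\operatorname{Re}\sigma+|\sigma|^2$.

If $\sigma$ is real, take $x$ real. By (25), $\sigma<0$, and both $c\|x\|^2_{L_o}$ and $c\sigma^2\|x\|^2_{L_u}$ are at most $|\sigma|\|x\|_H^2$. By (24) and the Cauchy–Schwarz inequality, $(\mathbf 1^THx)^2\le2c^2\sigma^2(\operatorname{tr}D)\|x\|_{L_u}^2$. Therefore

$$\|x\|_H^2=\min_\mu\|x-\mu\mathbf 1\|_H^2+\frac{(\mathbf 1^THx)^2}{\operatorname{tr}H}\le|\sigma|\Big(\frac\Pi c+\frac{2c\operatorname{tr}D}{\operatorname{tr}H}\Big)\|x\|_H^2 .$$

This is (13), because $1/z-1=|\sigma|$. ∎

## Appendix V: Proof of Proposition 1

We have $\operatorname{tr}D\asymp\operatorname{tr}H\asymp N^2$. The degrees in the cliques are $d_{\mathcal A}=4N+1$ and $d_{\mathcal B}=N+1$.

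Partition the agents into nine cells: the two hubs, the two stiff leaves, the two sets of soft leaves, and the three cliques. The space $\mathcal W$ of vectors that are constant on cells is invariant under $D$, $H$ and $L_o$. A nonzero vector that is supported on one cell and sums to zero is an eigenvector of all three matrices.

### A. Proof of (15)

Let $c=\sqrt b$, so that $1\le c^2\le N$. We first show that every nonzero DADMM eigenvalue satisfies

$$|z|^{-2}-1\gtrsim c/N. \tag{26}$$

*Real eigenvalues.* Label the hubs $1$ and $2$. They are joined by $6N$ edge-disjoint paths of length two, so $(x_1-x_2)^2\le\|x\|_{L_o}^2/(3N)$. Every other agent is adjacent to a hub. Hence

$$\|x-x_1\mathbf 1\|_H^2\le2\kappa\|x\|_{L_o}^2+2(\operatorname{tr}H)(x_1-x_2)^2\lesssim N\|x\|_{L_o}^2 .$$

Thus $\Pi\lesssim N$. Since $c\le N/c$, (13) gives (26).

*Nonreal eigenvalues.* Take $x$ from Lemma 5, scaled so that $\|x\|_{L_u}^2=N^2$, and put $\Gamma:=\|x\|_H^2+c\|x\|_{L_o}^2$. Every agent $j$ satisfies

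$$d_j|x_j|^2\le2\sum_{i\in\mathcal N_j}\big(|x_i|^2+|x_i-x_j|^2\big)\le2\Gamma. \tag{27}$$

Use (27) for the two hubs, and $d_i\le2Nh_i/b$ for the other agents outside $\mathcal A$. This gives

$$\sum_{i\notin\mathcal A}d_i|x_i|^2\lesssim N\Gamma/b. \tag{28}$$

Suppose that $|z|^{-2}-1\le\epsilon c/N$. We derive a contradiction when $\epsilon$ is a sufficiently small absolute constant.

By (14), $\Gamma\le\epsilon bN\le\epsilon N^2$ and $|\sigma|^2\le\epsilon$. The sum in (28) is $O(\epsilon N^2)$, so the mean $x_0$ of the two hub values is $O(\sqrt\epsilon)$. Let $\bar x$ be the mean of $x$ over $\mathcal A$. Since $\mathcal A$ is a clique,

$$4N\sum_{i\in\mathcal A}|x_i-\bar x|^2\le\|x\|_{L_o}^2\le\epsilon N^2 .$$

Consequently $\|x\|_D^2=4Nd_{\mathcal A}|\bar x|^2+O(\epsilon N^2)$. But $\|x\|_D^2=(N^2+\|x\|_{L_o}^2)/2\asymp N^2$, so $|\bar x|\asymp1$.

Average the rows of (12) over $\mathcal A$, using $L_u=2D-L_o$:

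$$\sigma(2c\sigma d_{\mathcal A}+1)\bar x=-2c(1-\sigma^2)(\bar x-x_0).$$

It follows that $|\sigma|\,|2c\sigma d_{\mathcal A}+1|\asymp c$. Hence $2cd_{\mathcal A}|\sigma|^2\le|\sigma|+O(c)=O(c)$, and so

$$|\sigma|\lesssim N^{-1/2},\qquad|2c\sigma d_{\mathcal A}+1|\gtrsim c\sqrt N .$$

The contribution of $\mathcal A$ to the sum in (24) therefore has modulus $\gtrsim cN^{3/2}$. By the Cauchy–Schwarz inequality, the remaining agents contribute at most

$$2c|\sigma|\sqrt{\operatorname{tr}D}\,\Big(\sum_{i\notin\mathcal A}d_i|x_i|^2\Big)^{1/2}+\sqrt{\operatorname{tr}H}\,\|x\|_H\lesssim\sqrt\epsilon\,cN^{3/2}.$$

For small $\epsilon$ the sum cannot vanish. This contradiction proves (26).

*Halving time.* Given initial primal and dual errors, adjoin to $\mathcal W$ their zero-sum parts on the five cells that are not singletons. The resulting space has dimension at most $19$ and is invariant under $D$, $H$ and $L_o$. The trajectory thus lies in a DADMM-invariant space of dimension at most $38$. The graph is not bipartite, so $L_u\succ0$ and $\sqrt{V_{c,0}}$ is a norm. DADMM is nonexpansive in this norm by (18). Lemma 3 and (26) now give (15).

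### B. Proof of (16)

Let $(c,\rho)$ be admissible. We may assume that $r<1$, so that $Q\succ0$. The diagonal entry of $Q$ at a stiff leaf gives $\rho>\kappa/2-5c/4$. The diagonal entries $K_i$ of $K$ are positive, and this inequality implies

$$K_{\rm soft}>\frac{3c}4+\frac\kappa4,\qquad K_{\mathcal A}>8cN,\qquad K_{\mathcal B}-\frac{3c}2>cN. \tag{29}$$

*Case 1: $c\le1$.* Apply Lemma 4(b) to the subspace of $\mathcal W$ whose vectors vanish on the cliques and change sign when the two hubs, with their leaves, are exchanged. Let $x$ equal $1$ on one hub and its leaves, and $-1$ on the other hub and its leaves. Then $x^TL_ox=12N$ and $x^THx\ge64N^2$, so $1-r\lesssim1/N$.

*Case 2: $\rho\ge N$.* Apply Lemma 4(a) to $x=\mathbf 1$. Since $\mathbf 1^TQ\mathbf 1\ge64N^2K_{\rm soft}\gtrsim N^3$, we again obtain $1-r\lesssim1/N$.

*Case 3: $c>1$ and $\rho<N$.* First let $x$ equal $1$ on $\mathcal B$, $-1$ on $\mathcal B'$, and $0$ elsewhere. Then $L_ox=2x$ and $Qx=(K_{\mathcal B}-3c/2)x$. Lemma 4(a) and (29) give

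$$1-r\lesssim\frac b{cN}+\frac1N. \tag{30}$$

Next we construct a vector concentrated on $\mathcal A$. In the present case $K_{\mathcal A}\le10cN$, $K_{\mathcal B}\le7cN/2$, and $K_i\le3cN/2$ at all leaves. For $\theta\in[0,1]$ put $\nu:=2(1+\theta)/K_{\mathcal A}$, so that $\nu\le1/(2cN)$. Define $x\in\mathcal W$ by

$$x_i:=\begin{cases}-1,&i\in\mathcal A,\\ \theta,&i\text{ a hub},\\ \theta/(1-\nu K_{\mathcal B}/2),&i\in\mathcal B\cup\mathcal B',\\ \theta/(1-\nu K_i),&i\text{ a leaf}.\end{cases}$$

All entries outside $\mathcal A$ lie in $[\theta,8\theta]$. By substitution, $L_ox-\nu Kx$ vanishes except possibly at the hubs, where its two entries are equal.

The continuous function $\theta\mapsto\mathbf 1^TKx$ is negative at $0$. At $1$ it is at least $64N^2(3c/4)-40cN^2>0$. Choose $\theta$ at which it vanishes. The entries of $L_ox-\nu Kx$ then sum to zero, so $L_ox=\nu Kx$. Moreover,

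$$64N^2K_{\rm soft}\,\theta\le4NK_{\mathcal A}\le40cN^2,$$

so $\theta\lesssim c/\kappa$ by (29). We now have

$$x^THx\lesssim N+\theta^2N^2,\qquad x^TKx\ge32cN^2,\qquad c\,x^TL_ox\le\frac{x^TKx}{2N}.$$

The last inequality also gives $x^TQx\ge x^TKx/2$. By Lemma 4(a),

$$1-r\lesssim\frac1{cN}+\frac{\theta^2}c+\frac1N\lesssim\frac1N+\frac c{\kappa^2}. \tag{31}$$

Together, (30) and (31) prove (16). ∎

### C. The Extension in Remark 1

For each agent $j$ and each $h\in\{1,\kappa\}$, add one coordinate. Its curvatures are those of Section IV-B, except that $\mathcal A$ is given curvature $b$ and then agent $j$ is given curvature $h$. Adding coordinates cannot decrease $r$, so (16) persists.

In each new coordinate, the argument for real eigenvalues is unchanged. For nonreal eigenvalues, use (27) at $j$ and at the hubs, and $d_i\lesssim Nh_i/b$ elsewhere. This gives $\|x\|_{L_u}^2\le2\|x\|_D^2\lesssim N\Gamma/b$, so (26) follows directly from (14). The dimension argument applies after making $j$ a separate cell. The energy is a sum over coordinates, so (15) persists as well. ∎

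## Appendix VI: Proof of Theorem 3

For (a), suppose first that $\kappa\ge4$ and $\sqrt\kappa\le T\le\kappa^2$. Then $\Psi\asymp(\kappa T)^{2/3}$. Apply Proposition 1 with

$$N=\lceil(\kappa T)^{2/3}\rceil\ge\kappa,\qquad b=(\kappa^2/T)^{2/3}\in[1,\kappa].$$

We have $N/\sqrt b\asymp T$. The minimum in (16) is at most the geometric mean of its arguments, which is $\sqrt{b/N}/\kappa\le(\kappa T)^{-2/3}$. Thus $\tau\gtrsim(\kappa T)^{2/3}$.

In all other cases $\Psi\asymp\max\{T,\kappa\}$, and one of the following two examples applies. In bounding $\tau$ we may again assume that $r<1$.

If $T\ge\kappa$, take $p=1$ and $H=I$ on an odd cycle of length $n\ge3$ with $T\le n\le T+2$. Its smallest nonzero Laplacian eigenvalue is $\gamma_o\asymp n^{-2}$. For $c=n$, Lemma 5 with $\Pi=1/\gamma_o$ and $L_u\preceq4I$ gives $|z|^{-2}-1\gtrsim1/n$ for every nonzero DADMM eigenvalue. The Laplacian eigenvectors split the recursion into blocks of dimension at most two that are orthogonal in the energy norm. Lemma 3 gives $T_{\rm E}(n)\lesssim n$. For DLM, $Q\succ0$ implies $K_i>3c/2$, so Lemma 4(a) with $x=\mathbf 1$ gives $1-r\lesssim1/c$. Lemma 4(b), applied to an eigenvector for $\gamma_o$, gives $1-r\lesssim c/n^2$. Hence $\tau\gtrsim n\asymp T$.

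If $T<\kappa$, take a triangle with $p=2$, $H_1=\operatorname{diag}(\kappa,1)$ and $H_2=H_3=I$. Choosing $\mu=x_1$ shows that $\Pi=1$ is valid in both coordinates. Lemmas 5 and 3 give $T_{\rm E}(1)\lesssim1$. For DLM, $Q\succ0$ in the first coordinate forces $4c+\rho>\kappa/2$. In the second coordinate, $(\mathbf 1,0)$ is an eigenvector with eigenvalue $1-1/(4c+\rho)$. Hence $\tau\ge\kappa/2$.

For (b), apply Proposition 1 with $N=\lceil\kappa\sqrt T\rceil$, $b=\kappa^2/T$ and $c_0=\sqrt b$. Then $N/\sqrt b\asymp T$. For $c\le c_0$, the right side of (16) is at most $2/(\kappa\sqrt T)$. ∎
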